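# Follow-the-Leader Is an Optimal Deterministic Learner: Its Competitive Ratio on Every Learnable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the competitive ratio of Follow-the-Leader (FTL) for arbitrary bounded nonnegative losses. To a class of actions we attach an *envelope number* κ, defined by a covering program that involves no sequential play. On every class with sublinear sequential Rademacher complexity, FTL is κ-competitive. Every smaller ratio is unattainable on some finite subclass, by any deterministic algorithm. Thus FTL is an optimal deterministic learner in the worst case over subclasses.

We obtain sharper statements in several settings. In binary classification, FTL makes at most $(\mathfrak s+1)L^*+\mathfrak e+1$ mistakes, where $L^*$ is the loss of the best hypothesis, $\mathfrak s$ is the star number, and $\mathfrak e$ is the eluder dimension. With i.i.d. inputs and adversarial labels, it is 2-competitive on every VC class. In online convex optimization on $\mathbb R^d$, it is $(d+1)$-competitive. In sequential representation learning, it is $(m+1)$-competitive for any class of $m$-dimensional feature maps, linear or not.

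## 1 Introduction

Follow-the-Leader, or sequential empirical risk minimization (ERM), plays an action of least past loss. It can have linear regret with only two actions (see Foster & Rakhlin, 2023), and adversarial analyses usually set it aside for this reason. Linear regret, however, does not tell us whether FTL loses twice as much as the best action or arbitrarily more.

Anonymous (n.d.) took up this question in two settings. They proved that FTL is $K$-competitive for choosing a subset of $K$ experts. For online principal component analysis (PCA) in $\mathbb R^d$, they proved a ratio of $O(d)$ under two assumptions on the data, and used it to analyze a greedy method for multi-task bandits. Their potentials depend on the particular losses. This suggests a general question:

*What property of a learning problem determines the competitive ratio of FTL?*

The answer is a covering property. Given finitely many actions, place nonnegative weights on them so that their weighted loss is at least the loss of each one, on every outcome. The envelope number κ is the largest total weight that this can require. We prove that FTL is κ-competitive on every learnable class.

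In both settings of Anonymous (n.d.), the known hard sequences defeat all deterministic algorithms. This raises a second question:

*Can a more sophisticated deterministic algorithm guarantee a better ratio?*

It cannot, if the guarantee must survive restricting the class. Suppose each finite subclass has some ρ-competitive deterministic algorithm, possibly a different one for each subclass. We show that FTL is then ρ-competitive on the whole class, with any tie-breaking (Corollary 4).

The proof has two ingredients. First, learnability forces a time scale on which most leaders remain nearly optimal. Second, a minimal set of actions that is expensive to cover gives an adversary against every deterministic algorithm. A separate argument, which runs through the leaders backwards in time, gives constant or polylogarithmic additive terms in concrete problems. Table 1 lists the results.

### 1.1 Related work

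| Setting | Earlier bound for FTL | This paper |
|---|---|---|
| Any learnable class | – | $\kappa L^*+o(N)$ |
| Binary classification | $O(\mathfrak e(L^*+1))$ | $(\mathfrak s+1)L^*+\mathfrak e+1$ |
| $s$ out of $K$ experts | $K(L^*+s)$ | $(K-s+1)(L^*+s)$ |
| VC dimension $v$, i.i.d. inputs, adversarial labels | – | $(2+\varepsilon)L^*+O(v\varepsilon^{-2}\ln^2N)$ in expectation |
| Convex Lipschitz losses on $\mathbb R^d$ | – | $(d+1)L^*+o(N)$ |
| Any family of $m$-dimensional subspaces | $O(dL^*+d^2)$, for PCA under data assumptions | $(1+\varepsilon)(m+1)(L^*+1+\varepsilon^{-1}\ln N)$ |

Table 1: Cumulative loss of FTL over $N$ rounds. A dash means that we know of no earlier bound at this generality.

#### 1.1.1 Competitive ratio and Follow-the-Leader

The closest work is Anonymous (n.d.), which supplies the third and sixth baselines in Table 1. The second baseline follows from the eluder argument of Russo & Van Roy (2013). Warmuth & Kuzmin (2008) give lower bounds for deterministic online PCA. Huang et al. (2017) identify curvature conditions under which FTL has small regret.

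Hanneke et al. (2021) study deterministic proper classification in the realizable case. Assos et al. (2023) and Attias et al. (2026) build no-regret learners from ERM oracles. Lazaric & Munos (2009) and Buzaglo & Hazan (2026) study randomized learners for stochastic inputs with adversarial labels. Our subject is the unmodified ERM rule.

Several tools have earlier roots. The search for a good time scale adapts the dyadic argument for selective prediction (Drucker, 2013; Qiao & Valiant, 2019). Comparing a deterministic choice with a mixture is the viewpoint of oblivious rounding (Feige et al., 2016). Lemma 12 is a weighted relative of the be-the-leader lemma (Kalai & Vempala, 2005).

#### 1.1.2 Sequential representation learning

Duong et al. (2026) reduce lifelong linear bandits to any online PCA algorithm with a competitive guarantee, and instantiate the reduction with a randomized algorithm. Both they and Anonymous (n.d.) optimize over all $m$-dimensional subspaces of $\mathbb R^d$. We allow any family of subspaces of a Hilbert space, so the leader need not be an eigenspace. Our proof uses a determinant step in the style of Khachiyan (1996).

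## 2 Problem Setup

### 2.1 Competitive analysis of online algorithms

Fix a class of actions $\mathcal H$, a set of outcomes $\mathcal Z$, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. In round $n\in[N]$ the learner picks $a_n\in\mathcal H$ and then sees $z_n$. Write

$$\ell_n(a)=\ell(a,z_n),\qquad L_n=\sum_{t\le n}\ell_t,\qquad L_n^*=\min_{a\in\mathcal H}L_n(a),\qquad L_{N,Alg}=\sum_{n\le N}\ell_n(a_n).$$

FTL picks any minimizer of $L_{n-1}$. We assume minimizers exist on every class to which FTL is applied. All upper bounds hold for every tie-breaking rule.

An algorithm is *ρ-competitive on $\mathcal H$* if $L_{N,Alg}\le\rho L_N^*+o(N)$ uniformly over outcome sequences. Passing to a subclass restricts both the learner and the benchmark.

A *weighting* $y$ is a finitely supported nonnegative function on $\mathcal H$. Its mass is $|y|=\sum_a y(a)$, and $\delta_a$ is the unit mass at $a$. We extend functions of actions linearly, so $\ell(y,z)=\sum_a y(a)\ell(a,z)$.

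**Definition 1 (Envelope number).** A weighting $y$ *covers* $a$ if $\ell(y,z)\ge\ell(a,z)$ for all $z\in\mathcal Z$. For finite $S\subseteq\mathcal H$, let $c(S)$ be the least mass of a weighting supported in $S$ that covers every member of $S$. Set

$$\kappa=\kappa(\mathcal H)=\sup_{S\subseteq\mathcal H\text{ finite}}c(S).$$

The minimum defining $c(S)$ exists because the constraints are closed and unit weights satisfy them.

The sequential Rademacher complexity of $\mathcal H$ is

$$\mathfrak R_k=\sup_{\mathbf z}\ \mathbb E\sup_{a\in\mathcal H}\sum_{i=1}^k\sigma_i\,\ell\big(a,\mathbf z_i(\sigma_1,\dots,\sigma_{i-1})\big).$$

Here the $\sigma_i$ are independent uniform signs, and the outer supremum is over maps $\mathbf z_i:\{\pm1\}^{i-1}\to\mathcal Z$.

**Assumption 2 (Learnability).** $\mathfrak R_k=o(k)$.

This is the standard sufficient condition for no-regret learning. In binary classification it is also necessary, and is equivalent to finite Littlestone dimension (Rakhlin et al., 2015). Finite classes satisfy $\mathfrak R_k\le\sqrt{2k\ln|\mathcal H|}$. Hence the assumption also holds whenever the functions $\ell(a,\cdot)$ have a finite sup-norm net at every scale.

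### 2.2 Sequential representation learning

Here $\mathcal H$ is any family of subspaces of dimension at most $m$ in a real Hilbert space. A task is a vector $z$ with $\|z\|\le1$, and $\ell(a,z)=\operatorname{dist}(z,a)^2$.

For example, take the space $L^2(\mu)$ and identify a feature map $\phi:\mathcal X\to\mathbb R^m$ with the span of its coordinates. Then

$$\ell(\phi,z)=\min_{w\in\mathbb R^m}\mathbb E_{x\sim\mu}\big(\langle w,\phi(x)\rangle-z(x)\big)^2,$$

which is the error of the best linear head on the new task. The maps $\phi$ may be nonlinear.

## 3 The Competitive Ratio of the Follow-the-Leader Algorithm

### 3.1 General classes

**Theorem 3.**

*(a) If $\kappa<\infty$, then for every integer $k\ge1$ with $k2^k\le N$, FTL satisfies*

$$L_{N,Alg}\le\kappa L_N^*+6N\sqrt{\frac{\kappa(\mathfrak R_k+1)}{k}}.$$

*In particular, under Assumption 2, FTL is κ-competitive.*

*(b) For every $0\le\rho<\kappa$, there is a finite subclass on which no deterministic algorithm is ρ-competitive.*

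The proof is in Appendix A. Neither κ nor $\mathfrak R_k$ increases on subclasses, so we obtain the following characterization.

**Corollary 4 (Optimality of FTL).** *Under Assumption 2, the following are equivalent for $0\le\rho<\infty$:*

1. *FTL is ρ-competitive on every subclass of $\mathcal H$, including $\mathcal H$.*
2. *Each finite subclass has some ρ-competitive deterministic algorithm.*
3. *$\rho\ge\kappa(\mathcal H)$.*

The envelope number is often easy to bound.

**Low-rank losses.** Suppose the functions $\ell(a,\cdot)$ span a space of dimension $D$. Given $S$, choose among its loss functions a maximum-volume basis of their span (Awerbuch & Kleinberg, 2008). By Cramer's rule, every member of $S$ has coefficients in $[-1,1]$ in this basis. Losses are nonnegative, so unit weights on the basis cover $S$. Thus $\kappa\le D$. Such classes have finite nets, so FTL is $D$-competitive.

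**Metric losses.** Suppose $\ell$ is a distance, and let $b,b'$ be a farthest pair in $S$. For every $a\in S$, the triangle inequality gives

$$\ell(a,z)\le\ell(b,b')+\tfrac12\big(\ell(b,z)+\ell(b',z)\big)\le\tfrac32\big(\ell(b,z)+\ell(b',z)\big).$$

Thus $\kappa\le3$ in every metric space.

**Remark.** Both qualifications in Corollary 4 are needed.

- *Learnability.* For $\mathcal H=\mathcal Z=\mathbb N$ and $\ell(a,z)=\mathbb I(a\le z)$, we have $\kappa=1$. Yet the outcomes $z_n=a_n$ give $L_{N,Alg}=N$ and $L_N^*=0$.
- *Subclasses.* For linear losses on a simplex, exponential weights is a deterministic algorithm with ratio 1. Its advantage over FTL disappears when the class is restricted to the vertices.

### 3.2 Online subset selection and classification

Let $\mathcal H$ be any family of subsets of a ground set. An outcome is a finitely supported nonnegative vector $z$ such that $\ell(a,z)=\sum_{e\in a}z_e\le1$ for all $a$. Using only coordinate vectors, this model includes every $\{0,1\}$-valued loss. Define two quantities:

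- $r$ is the largest size of a subfamily in which each member has an element belonging to no other member.
- $h$ is the largest length of a sequence in which each member has an element belonging to no earlier member.

Clearly $r\le h$.

**Theorem 5.** *In this setting $\kappa=r$. If $h<\infty$, then FTL satisfies*

$$L_{N,Alg}\le rL_N^*+h.$$

*For every $N\le h-1$, some run of FTL has $L_{N,Alg}=N$ and $L_N^*=0$.*

The proof is in Appendix B. The coefficient $r$ is optimal in the sense of Theorem 3(b), and the additive term is tight to within one. For $s$ out of $K$ experts, $r=h=K-s+1$, and rescaling the losses by $s$ gives the entry in Table 1.

For classification, identify a hypothesis with the set of labelled examples that it gets wrong. The *star number* $\mathfrak s$ (Hanneke & Yang, 2015) is the largest $p$ for which there are hypotheses $b_0,\dots,b_p$ and inputs $x_1,\dots,x_p$ with

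$$b_i(x_i)\ne b_0(x_i),\qquad b_i(x_j)=b_0(x_j)\quad(j\ne i).$$

The *eluder dimension* $\mathfrak e$ (in the form of Li et al., 2022) requires the second condition only for $j<i$.

Labelling the inputs by $b_0$ shows $r\ge\mathfrak s$ and, after reversing the order, $h\ge\mathfrak e$. Conversely, the first member of a family witnessing $r$ or $h$ can serve as $b_0$ for the others. Hence $r\le\mathfrak s+1$ and $h\le\mathfrak e+1$, and

$$L_{N,Alg}\le(\mathfrak s+1)L_N^*+\mathfrak e+1.$$

The eluder dimension therefore enters only additively. For $K$ thresholds on a line, Theorem 5 gives $2L_N^*+K$, whereas the earlier bounds are of order $K(L_N^*+1)$.

### 3.3 Stochastic inputs with adversarial labels

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $v\ge1$, with the usual measurability conditions. In round $n$, an adversary who knows the past and $a_n$ picks a measurable $f_n:\mathcal X\to\{0,1\}$. A fresh input $x_n\sim\mu$ is drawn and labelled $f_n(x_n)$. This includes adversaries who see the input before labelling it. The loss is the classification error.

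**Theorem 6.** *There is an absolute constant $C$ such that, for every $\mu$, every adversary, $N\ge2$ and $\varepsilon\in(0,1]$, FTL satisfies*

$$\mathbb E L_{N,Alg}\le(2+\varepsilon)\,\mathbb E L_N^*+\frac{Cv\ln^2N}{\varepsilon^2}.$$

The proof is in Appendix D and does not use Assumption 2. No deterministic learner, proper or not, can improve the factor 2. Indeed, take the two constant hypotheses and contradict every prediction.

### 3.4 Online convex optimization

On a fixed class, FTL can do better than κ. Convex losses on a disc have $\kappa=\infty$, since a hinge function can single out any one of finitely many boundary points. Nevertheless, the same method gives a finite ratio.

**Theorem 7.** *Let $\mathcal H\subset\mathbb R^d$ be compact and convex. Let the losses be convex, 1-Lipschitz and $[0,1]$-valued. Then FTL is $(d+1)$-competitive on $\mathcal H$.*

The proof is in Appendix E. To see that the constant is tight, take a simplex, use scaled barycentric coordinates as losses, and break ties toward vertices. The adversary charges the chosen vertex in each round, and some vertex receives at most a $1/(d+1)$ share of the charges.

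## 4 Sequential Representation Learning

### 4.1 Algorithm

In the setting of Section 2.2, FTL refits the representation to all earlier tasks and uses it on the next one. It has no tuning parameter.

**Theorem 8.** *For every family of subspaces of dimension at most $m$, every task sequence and every $\varepsilon>0$, FTL satisfies*

$$L_{N,Alg}\le(1+\varepsilon)(m+1)\left(L_N^*+1+\frac{\ln N}{\varepsilon}\right).$$

The proof is in Appendix C. The bound depends on neither the ambient dimension nor the complexity of the family, and it requires no task diversity.

**Consequence for multi-task bandits.** Consider $N$ linear bandit tasks in $\mathbb R^d$, fixed in advance, each with horizon $\tau\ge\max\{d,m^2\}$. Assume that the parameters lie in an $m$-dimensional subspace, their norms lie between a positive constant and 1, and the action set is a well-conditioned ellipsoid. Theorem 4.1 of Duong et al. (2026) turns an online PCA bound $\alpha L_N^*+\beta$ into meta-regret

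$$\tilde O\big(Nm\sqrt\tau+(\alpha\beta)^{1/3}(dN\tau)^{2/3}+\alpha Nd^2+\beta\tau\big).$$

By Theorem 8, plain SVD achieves $\alpha,\beta=\tilde O(m)$. For greedy SVD, this removes Assumption 7 of Anonymous (n.d.) and replaces the factor $d^{5/3}$ in their second term by $(md)^{2/3}$. The randomized method of Duong et al. (2026) has $\alpha=O(1)$ and remains better in this linear setting.

### 4.2 Lower bound

The factor $m+1$ is optimal for deterministic algorithms, by the adversary of Warmuth & Kuzmin (2008). Take all hyperplanes through the origin in $\mathbb R^{m+1}$, and let $z_n$ be a unit normal to $a_n$. Then $L_{N,Alg}=N$, while

$$L_N^*=\lambda_{\min}\Big(\sum_nz_nz_n^\top\Big)\le\frac N{m+1}.$$

## 5 Discussion and Future Work

In the worst case over subclasses, the multiplicative loss of FTL on a learnable problem is exactly the cost of playing deterministically within the class. That cost is the envelope number.

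Two questions remain. The general additive term in Theorem 3 is only slightly sublinear, and we do not know its optimal order. We also have no formula for the ratio on one fixed class, which can be smaller than κ by Theorem 7.

## References

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under review, n.d.

A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.

I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

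G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

U. Feige, M. Feldman, and I. Talgam-Cohen. Oblivious rounding and the integrality gap. *APPROX*, 2016.

D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

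R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.

A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

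## A General Classes

Fix a run of FTL, and let $a_{N+1}$ minimize $L_N$. Throughout the appendices, write

$$G_n(a)=L_n(a)-L_n^*\ge0,\qquad\Delta_n=L_n^*-L_{n-1}^*\in[0,1].$$

Extend the run to all integers. Put $\ell_n=0$ for $n\notin[N]$, $a_n=a_1$ for $n\le0$, and $a_n=a_{N+1}$ for $n>N$. Then, for every $n\in\mathbb Z$,

$$G_{n-1}(a_n)=0,\qquad G_n(a)-G_{n-1}(a)=\ell_n(a)-\Delta_n\in[-1,1].\tag{1}$$

### A.1 Upper bound

For an integer $w\ge1$, define

$$p^-_{n,w}=\frac1w\sum_{t=n-w+1}^{n}\delta_{a_t},\qquad p^+_{n,w}=\frac1w\sum_{t=n+1}^{n+w}\delta_{a_t},\qquad V_w=\sum_{n=1}^N\big|\ell_n(p^-_{n,w})-\ell_n(p^+_{n,w})\big|.$$

We first show that these past and future mixtures cannot differ much at every scale.

**Lemma 9.** *If $b,k\ge1$ are integers with $b2^k\le N$, then $\sum_{j=0}^{k-1}V_{b2^j}\le4N\mathfrak R_k$.*

*Proof.* Fix an integer $u$ and bisect the integer interval $(u,u+b2^k]$ recursively to depth $k$. Every internal node has the form $(n-w,n+w]$ with $w=b2^j$ and $0\le j<k$. Label it by $z_n$ if $n\in[N]$, and by $z_1$ otherwise. Assign the signs $\pm$ to its children so that the actions $a_t$ in the $+$ child have at least as large an average loss on the label as those in the $-$ child.

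Descend from the root using independent signs $\sigma_1,\dots,\sigma_k$, and let $\mathbf z_1,\dots,\mathbf z_k$ be the labels encountered. Choose $T$ uniformly in the leaf reached. By the definition of $\mathfrak R_k$,

$$\mathbb E\sum_{i=1}^k\sigma_i\,\ell(a_T,\mathbf z_i)\le\mathfrak R_k.\tag{2}$$

Given any initial part of the path, $T$ is uniform in the current interval. Each node therefore contributes to the left side its probability, $2^{j+1-k}$, times half the difference between its children's averages. Every contribution is nonnegative. For $n\in[N]$, it equals

$$2^{j-k}\big|\ell_n(p^-_{n,w})-\ell_n(p^+_{n,w})\big|.$$

Sum (2) over the at most $2N$ integers $u\in(-b2^k,N)$. Each pair $(n,j)$ with $n\in[N]$ occurs for exactly $2^{k-j-1}$ of them. Hence $\frac12\sum_jV_{b2^j}\le2N\mathfrak R_k$. ∎

**Lemma 10 (Leaders persist).** *Let $k2^k\le N$ and $\gamma>0$. There are an integer $W$ and a partition of $[N]$ into at most $2N/W$ intervals, each of length at most $W$, with the following property. If $e(t)$ denotes the last round of the interval containing $t$, then*

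$$G_{e(t)}(a_t)\le\gamma W\tag{3}$$

*holds for all but at most $N(4\mathfrak R_k+1)/(k\gamma)$ rounds $t$.*

*Proof.* Let $F(w)=\sum_{t=1}^NG_{t-1+w}(a_t)$. Using $G\ge0$, telescoping (1), and exchanging sums, we get

$$F(w)\le\sum_{t\in\mathbb Z}G_{t-1+w}(a_t)=w\sum_{n=1}^N\big(\ell_n(p^-_{n,w})-\Delta_n\big),$$

$$0\le\sum_{t\in\mathbb Z}G_{t-1-w}(a_t)=w\sum_{n=1}^N\big(\Delta_n-\ell_n(p^+_{n,w})\big).$$

Adding these gives $F(w)\le wV_w$. By (1), we also have $|F(w)-F(w')|\le N|w-w'|$.

Sum Lemma 9 over $b=1,\dots,k$. Some $B=2^j$ with $j<k$ then satisfies $\sum_{b=1}^kV_{bB}\le4N\mathfrak R_k$. Put $W=kB$, so that $W\le N/2$. Rounding each $w$ up to a multiple of $B$ gives

$$\frac1W\sum_{w=1}^WF(w)\le\frac1k\sum_{b=1}^k\big(WV_{bB}+NB\big)\le\frac{NW(4\mathfrak R_k+1)}k.\tag{4}$$

Partition $\mathbb Z$ into intervals of length $W$ with a uniformly random offset. For each $t$, the quantity $e(t)-t+1$ is uniform on $[W]$. So the left side of (4) is the expectation of $\sum_{t=1}^NG_{e(t)}(a_t)$. Fix an offset for which this sum is at most its expectation. Its terms are nonnegative, so the number of violations of (3) is as claimed.

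Finally, intersect the intervals with $[N]$. This preserves (3), since $G_n=G_N$ for $n\ge N$. At most $N/W+2\le2N/W$ intervals remain. ∎

*Proof of Theorem 3(a).* Take the partition of Lemma 10, and call a round *good* if it satisfies (3). Fix an interval $I=(u,e]$. Let $S$ be the set of actions played in its good rounds. For $a\in S$,

$$\sum_{n\in I}\ell_n(a)=L_e^*-L_u^*+G_e(a)-G_u(a)\le L_e^*-L_u^*+\gamma W.$$

Choose a weighting $y$ on $S$, of mass at most κ, that covers $S$. Then

$$\sum_{n\in I\text{ good}}\ell_n(a_n)\le\sum_{n\in I}\ell_n(y)\le\kappa\,(L_e^*-L_u^*+\gamma W).$$

Sum over the intervals and charge 1 for each remaining round:

$$L_{N,Alg}\le\kappa L_N^*+2\kappa\gamma N+\frac{N(4\mathfrak R_k+1)}{k\gamma}.$$

The infimum over $\gamma>0$ of the last two terms is $N\sqrt{8\kappa(4\mathfrak R_k+1)/k}$, which implies the stated bound. Under Assumption 2, taking the largest admissible $k$ makes this $o(N)$. ∎

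### A.2 Lower bound

**Lemma 11.** *Let $0\le\rho<\kappa$. There are a finite set $S\subseteq\mathcal H$, a distribution $q$ on $S$, and $\rho'>\rho$ such that every $a\in S$ has an outcome $z(a)$ with*

$$\ell(a,z(a))>\rho'\,\ell(q,z(a)).$$

*Proof.* Choose an inclusion-minimal finite $S$ with $c(S)>\rho$. It is nonempty because $c(\emptyset)=0$. Let $y$ attain $c(S)$, and pick $\theta\in(0,1)$ with $\rho':=\theta c(S)>\rho$.

We claim that $\theta y$ covers no member of $S$. Suppose it covers $a$. By minimality, some weighting $y'$ on $S\setminus\{a\}$, of mass at most ρ, covers $S\setminus\{a\}$. Consider $\theta y+(1-\theta)y'$. It covers $a$ by its first term. It covers every other member because both $y$ and $y'$ do. Its mass is at most $\theta c(S)+(1-\theta)\rho<c(S)$, a contradiction.

Now take $q=y/c(S)$, so that $\rho'q=\theta y$. ∎

*Proof of Theorem 3(b).* Use the subclass $S$ of Lemma 11. Against a deterministic algorithm, play $z_n=z(a_n)$. This sequence can be computed in advance. It gives

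$$L_{N,Alg}\ge\rho'L_N(q)\ge\rho'L_N^*.$$

Also $L_{N,Alg}\ge c_0N$, where $c_0=\min_{a\in S}\ell(a,z(a))>0$. Therefore

$$L_{N,Alg}-\rho L_N^*\ge(1-\rho/\rho')\,c_0N.\qquad∎$$

## B Online Subset Selection

The following lemma is also used in Appendices C and D. Its weightings are built backwards in time and appear only in the analysis.

**Lemma 12 (Backward comparison).** *Let $y_1,\dots,y_{N+1}$ be weightings of mass at most ρ, with $y_{N+1}$ a nonnegative multiple of $\delta_{a_{N+1}}$. Suppose that, coordinatewise,*

$$y_n\le y_{n+1}+\eta_n\delta_{a_n}\qquad(n\in[N]),$$

*where $\eta_n\ge0$. Then $\sum_{n=1}^N\ell_n(y_n)\le\rho L_N^*+\sum_{n=1}^N\eta_n$.*

*Proof.* We have $G_0=0$ and $G_N(y_{N+1})=0$. By (1) and summation by parts,

$$\sum_{n=1}^N\ell_n(y_n)=\sum_{n=1}^N|y_n|\Delta_n+\sum_{n=1}^N\big(G_n(y_n)-G_n(y_{n+1})\big).$$

The first sum on the right is at most $\rho L_N^*$. Since $G_n\ge0$, the $n$-th term of the second is at most $\eta_nG_n(a_n)\le\eta_n$. ∎

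*Proof of Theorem 5.* Call a family *irredundant* if each member has a private element. Any finite family has an irredundant subfamily with the same union, and unit weights on that subfamily form a cover. So $\kappa\le r$. In an irredundant family, the coordinate vectors of the private elements force every weight to be at least 1. So $\kappa\ge r$.

For the upper bound, start from $Y_{N+1}=\emptyset$ and proceed for $n=N,\dots,1$:

- If $a_n\subseteq\bigcup Y_{n+1}$, set $Y_n=Y_{n+1}$ and $\eta_n=0$.
- Otherwise, let $Y_n$ be an irredundant subfamily of $Y_{n+1}\cup\{a_n\}$ with the same union, and set $\eta_n=1$.

Then $|Y_n|\le r$ and $\bigcup Y_n=a_n\cup\dots\cup a_N$. Each action with $\eta_n=1$ has an element belonging to no later action, so $\sum_n\eta_n\le h$. Let $y_n$ put unit weights on $Y_n$. Then $\ell_n(a_n)\le\ell_n(y_n)$, and Lemma 12 gives the bound.

For the last claim, take sets $b_1,\dots,b_{N+1}\in\mathcal H$ and elements $e_i\in b_i\setminus\bigcup_{j<i}b_j$. Charge the elements $e_{N+1},e_N,\dots,e_2$ in this order. Just before $e_i$ is charged, $b_i$ has zero loss, so FTL may play it. The set $b_1$ is never charged. ∎

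## C Sequential Representation Learning

Given steps $\eta_n\in[0,1)$, define distributions

$$q_{N+1}=\delta_{a_{N+1}},\qquad q_n=(1-\eta_n)q_{n+1}+\eta_n\delta_{a_n}.\tag{5}$$

Write $T=\sum_{n=1}^N\eta_n$. Lemma 12 gives

$$\sum_{n=1}^N\ell_n(q_n)\le L_N^*+T.\tag{6}$$

For $\rho>p\ge1$ and $0\le\eta<1/\rho$, Bernoulli's inequality $1-\rho\eta\le(1-\eta)^\rho$ gives

$$\frac{(1-\eta)^p}{1-\rho\eta}\ge(1-\eta)^{p-\rho}\ge e^{(\rho-p)\eta}.\tag{7}$$

*Proof of Theorem 8.* Put $\rho=(1+\varepsilon)(m+1)$. Work in the finite-dimensional span of $z_1,\dots,z_N$ and $a_1,\dots,a_{N+1}$. Let $Q_n$ be the orthogonal projection onto $a_n^\perp$, so that $\ell(a_n,z)=z^\top Q_nz$. Define

$$M_{N+1}=Q_{N+1}+\tfrac1N(I-Q_{N+1}),\qquad M_n=(1-\eta_n)M_{n+1}+\eta_nQ_n.$$

For any choice of steps, $0\prec M_n\preceq I$ and

$$z_n^\top M_nz_n\le\ell_n(q_n)+1/N.\tag{8}$$

We choose the steps backwards so that $Q_n\preceq\rho M_n$. Let $R=M_{n+1}^{-1/2}Q_nM_{n+1}^{-1/2}$, and let λ be its largest eigenvalue. The matrix $R$ has the same spectrum as $Q_nM_{n+1}^{-1}Q_n\succeq Q_n$. Hence it has at most $m$ zero eigenvalues, and all its other eigenvalues are at least 1.

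If $\lambda\le\rho$, take $\eta_n=0$. Otherwise take

$$\eta_n=\eta=\frac{\lambda-\rho}{\rho(\lambda-1)}\in(0,1/\rho),\qquad\text{so that}\qquad1-\eta+\eta\lambda=\frac\lambda\rho=\frac{1-\eta}{1-\rho\eta}.$$

The affine inequality $x\le\rho(1-\eta+\eta x)$ holds at $x=0$ and at $x=\lambda$. It therefore holds on the spectrum of $R$, which gives $Q_n\preceq\rho M_n$. Moreover, by (7),

$$\frac{\det M_n}{\det M_{n+1}}=\det\big((1-\eta)I+\eta R\big)\ge\frac{(1-\eta)^{m+1}}{1-\rho\eta}\ge e^{\varepsilon(m+1)\eta}.$$

Since $\det M_{N+1}\ge N^{-m}$ and $\det M_1\le1$, we get $T\le\varepsilon^{-1}\ln N$. Combining this with (6) and (8),

$$L_{N,Alg}\le\rho\sum_{n=1}^Nz_n^\top M_nz_n\le\rho\big(L_N^*+\varepsilon^{-1}\ln N+1\big).\qquad∎$$

## D Stochastic Inputs with Adversarial Labels

Norms in this appendix are in $L^2(\mu)$. Let $\bar\ell_n(a)=\|a-f_n\|^2$, which is the conditional mean of $\ell_n(a)$ just before $x_n$ is drawn.

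We use two standard facts.

1. $\mathcal H$ has a $1/N$-net $\mathcal H_0\subseteq\mathcal H$ for the distance $\mu(a\ne a')$, of size at most $e(v+1)(2eN)^v$ (Haussler, 1995).
2. For a class of sets with growth function $\Pi$, with probability at least $1-\delta$, every set $A$ in the class contains at most $2N\mu(A)+4\ln(4\Pi(2N)/\delta)$ of $N$ i.i.d. points. This follows from the relative deviation bound in Boucheron et al. (2005, Theorem 5.1).

**Lemma 13.** *There is $\Gamma=O(\varepsilon^{-1}v\ln N)$ such that, with probability at least $1-2/N$, every $a\in\mathcal H$ and every interval $I\subseteq[N]$ satisfy*

$$\sum_{n\in I}\bar\ell_n(a)\le(1+\varepsilon)\sum_{n\in I}\ell_n(a)+\Gamma.$$

*Proof.* A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-\varepsilon X}\le e^{-p\varepsilon/(1+\varepsilon)}$. For fixed $a$ and $I$, successive conditioning gives

$$\mathbb E\exp\sum_{n\in I}\Big(\frac\varepsilon{1+\varepsilon}\bar\ell_n(a)-\varepsilon\ell_n(a)\Big)\le1.$$

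Markov's inequality and a union bound prove the claim on $\mathcal H_0$, with probability at least $1-1/N$ and additive term $2\varepsilon^{-1}\ln(N^3|\mathcal H_0|)$.

By Sauer's lemma, the disagreement sets $\{a\ne a'\}$ have $\Pi(2N)\le(2N+1)^{2v}$. By the second fact, with probability at least $1-1/N$, every $a$ differs from its nearest net point on $O(v\ln N)$ of the inputs. Replacing $a$ by that net point changes the left sum by at most 1 and the right sum by $O(v\ln N)$. ∎

*Proof of Theorem 6.* Put $\rho=2+\varepsilon$ and fix a realization. We again use the distributions (5). Let $\bar a_n$ be the mean of $q_n$, and set

$$\operatorname{Var}(q_n)=\mathbb E_{a\sim q_n}\|a-\bar a_n\|^2,\qquad D_n=\|a_n-\bar a_{n+1}\|^2.$$

Define

$$\Phi_{N+1}=1/N,\qquad\Phi_n=(1-\eta_n)(\Phi_{n+1}+\eta_nD_n).$$

The variance obeys the same recursion, started from zero. Hence $0<\Phi_n\le\operatorname{Var}(q_n)+1/N\le2$.

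*Choice of steps.* If $D_n\le(1+\varepsilon)\Phi_{n+1}$, take $\eta_n=0$. Otherwise define $\eta_n\in(0,1/\rho)$ by

$$(1-\rho\eta_n)D_n=(1+\varepsilon)\Phi_{n+1}.$$

In the second case, $(1+\varepsilon)\Phi_n=(1-\eta_n)^2D_n=\|a_n-\bar a_n\|^2$. So in both cases, using (7),

$$\|a_n-\bar a_n\|^2\le(1+\varepsilon)\Phi_n,\qquad\frac{\Phi_n}{\Phi_{n+1}}=\frac{(1-\eta_n)^2}{1-\rho\eta_n}\ge e^{\varepsilon\eta_n}.$$

It follows that $T\le\varepsilon^{-1}\ln(2N)$. Young's inequality gives

$$\bar\ell_n(a_n)\le\frac\rho{1+\varepsilon}\|a_n-\bar a_n\|^2+\rho\|\bar a_n-f_n\|^2\le\rho\big(\bar\ell_n(q_n)+1/N\big),\tag{9}$$

where the last step uses $\bar\ell_n(q_n)=\operatorname{Var}(q_n)+\|\bar a_n-f_n\|^2$.

*Passing to observed losses.* With $\eta_{N+1}=1$, recursion (5) expands to

$$q_n=\sum_{t=n}^{N+1}\Big(\eta_t\prod_{i=n}^{t-1}(1-\eta_i)\Big)\delta_{a_t}.$$

For fixed $t$, the coefficient is nondecreasing in $n\le t$ and at most $\eta_t$. As a function of $n$, it is therefore a nonnegative combination of interval indicators with total weight at most $\eta_t$. On the event of Lemma 13, this and (6) give

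$$\sum_{n=1}^N\bar\ell_n(q_n)\le(1+\varepsilon)(L_N^*+T)+(1+T)\Gamma.$$

The complement of that event contributes at most 2 to $\mathbb E\sum_n\bar\ell_n(a_n)=\mathbb EL_{N,Alg}$. With (9), we conclude that

$$\mathbb EL_{N,Alg}\le(2+\varepsilon)(1+\varepsilon)\,\mathbb EL_N^*+O(\varepsilon^{-2}v\ln^2N).$$

Replacing ε by $\varepsilon/4$ completes the proof. ∎

## E Online Convex Optimization

We use the Minkowski–Radon theorem (Bonnesen & Fenchel, 1934). If $M\subset\mathbb R^d$ is nonempty, compact and convex, and $o$ is its centroid within its affine hull, then $a':=o+(o-a)/d$ lies in $M$ for every $a\in M$.

*Proof of Theorem 7.* Assumption 2 holds because $\mathcal H$ is compact and the losses are 1-Lipschitz. Fix $\xi,\gamma>0$. Let $P$ be the largest size of a ξ-separated subset of $\mathcal H$.

Take the partition of Lemma 10, and fix an interval $I=(u,e]$ containing a good round. Let $M$ be the convex hull of the actions played in its good rounds, with centroid $o$. Since $G_e$ is convex, $0\le G_e\le\gamma W$ on $M$. In particular,

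$$\sum_{n\in I}\ell_n(o)\le L_e^*-L_u^*+\gamma W.$$

For $a\in M$, define

$$J_a(f)=f(a)+d\,f(a')-(d+1)f(o).$$

This functional is linear, vanishes on constants, and is nonnegative on convex functions. Hence

$$\sum_{n\in I}J_a(\ell_n)\le J_a(L_e)=J_a(G_e)\le(d+1)\gamma W.$$

Let $A\subseteq M$ be a ξ-net of $M$ with $|A|\le P$. The map $a\mapsto J_a(\ell_n)$ is 2-Lipschitz. Since losses are nonnegative, every good round $n\in I$ satisfies

$$\ell_n(a_n)\le(d+1)\ell_n(o)+J_{a_n}(\ell_n)\le(d+1)\ell_n(o)+\sum_{a\in A}J_a(\ell_n)+2\xi.$$

Sum over good rounds and intervals, and charge 1 for each remaining round:

$$\frac{L_{N,Alg}-(d+1)L_N^*}{N}\le2(d+1)(P+1)\gamma+2\xi+\frac{4\mathfrak R_k+1}{k\gamma}.$$

This holds for all $N\ge k2^k$. Choosing ξ, then γ, and then $k$ makes the right side arbitrarily small. ∎
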